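# The Price of Survival in Multi-Round Allocation with Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A referral program with few seeds must spend vouchers just to keep its chains alive. We determine this cost in the multi-round allocation model of Pan et al. (2026), without discounting. We fix the number of seeds and a supercritical population satisfying mild moment conditions, and let the budget $b$ grow. For nondegenerate populations with regular unbounded tails, we find the exact second-order term of the optimal value. It has order $\log^2 b$ for geometric, negative binomial and power-law capacities, and $\log^2 b/\log\log b$ for Poisson capacities. Its coefficient is an explicit periodic function of $\log\log b$ and need not converge. A simple policy attains this term by weighting each voucher's success probability by a power of the extinction probability. In contrast, on explicit two-type populations with at least two seeds, the best policy that is greedy within rounds loses $b^{\chi+o(1)}$ recruits. We compute $\chi$, which can be arbitrarily close to the worst possible value $1/2$.

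## 1 Introduction

In chain-referral programs such as respondent-driven sampling (RDS) (Heckathorn, 1997), participants receive vouchers with which they recruit the next wave. Pan et al. (2026) model the allocation of these vouchers as a budgeted control problem. A participant's first vouchers are the most likely to be used, so a planner who wants many recruits per voucher should hand out few of them. A planner who hands out too few lets the process die with most of the budget unspent.

**Real-world motivation.** Chain failure is common. Malmros et al. (2016) cite a review in which 43% of RDS studies with available data added seeds, and they identify the number of coupons as an important cause. This suggests a question about the model of Pan et al.:

> *How much of the budget does an optimal planner spend on keeping the process alive, and who should receive those vouchers?*

**Our approach.** We maximize the expected total number of recruits. Let $q$ be the probability that one seed's chain dies out when vouchers are unlimited. Let $\kappa$ be the smallest mean number of vouchers per person that yields one recruit per person. With $n$ seeds, the natural benchmark is $(1-q^n)b/\kappa$. It combines the survival probability of a generous policy with the efficiency of a frugal one. We write the shortfall from this benchmark as a sum of per-person losses, and analyze it by coupling every policy to one Galton–Watson forest.

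**Our contributions.** All results concern the undiscounted objective, with the population and the number of seeds fixed and Assumption 3.1 in force.

**1.** We find the exact asymptotics of the optimal shortfall under a nondegeneracy condition and a tail condition. The coefficient is periodic in $\log\log b$ (Theorem 6.2).

**2.** We give an explicit policy that attains these asymptotics. While the frontier is small, it ranks a person's $\ell$-th voucher by $q^\ell$ times the probability that it is used (Section 5).

**3.** We show that the shortfall is $\Theta(\sqrt b)$ for a class of degenerate populations. For nondegenerate populations with bounded capacities it is $\Theta(\log b)$, unless every usable voucher is already worth issuing (Theorem 6.1).

**4.** We show that greedy within-round allocation loses $O(\sqrt b\log^2 b)$ recruits, and that the exponent $1/2$ cannot be improved, even for nondegenerate two-type populations (Theorem 7.1).

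The appendices contain all proofs.

## 2 Related work

**Voucher allocation.** Pan et al. (2026) prove that greedy allocation is optimal for one round. They note that using it in every round is a restriction, and they measure their policy against the best policy that obeys it. Their error bound has a heterogeneity term of order $b^2/(1-\gamma)$, where $\gamma$ is the discount factor. Kong et al. (2026) let recruits depend on their referrers and prove a per-round $(1-1/e)$ guarantee for a learned value function. Geometrically weighted marginals are implicit in their product-form objective. Neoh et al. (2026) show that a randomized threshold rule is asymptotically optimal for a single round with bounded capacities. We use threshold rules of the same kind, and the same Lagrangian idea.

In contrast, our guarantees cover the whole multi-round process and compare with the unrestricted optimum.

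**Branching processes.** Malmros et al. (2016) compute the survival probability of RDS with a fixed number of coupons. Mannor and Xu (2012) optimize the growth rate of a resource-constrained branching process, and Bruss and Duerinckx (2015) study survival under resource-sharing policies. Our problem differs in that growth beyond what survival requires wastes a finite budget. Small log-periodic oscillations are classical for supercritical branching processes (Harris, 1948; Biggins and Bingham, 1991). Here they appear in an optimal value.

**Fluid benchmarks in online allocation.** With exogenous arrivals, the loss against a fluid or hindsight benchmark is typically bounded for nondegenerate discrete types (Jasin and Kumar, 2012) and logarithmic for continuous types (Lueker, 1998). The fluid gap has square-root order under degeneracy (Bumpensanti and Wang, 2020). Our degenerate case parallels the last of these results. Our main term has a different source, namely that the arrivals themselves can stop.

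## 3 Model and Problem Formulation

**Notation.** Logarithms are natural, $L=\log b$, and $x_+=\max\{x,0\}$. Asymptotic notation refers to $b\to\infty$. Constants $c,C>0$ may change between occurrences and depend only on the population and the number of seeds.

**Population model.** Each individual has a type $\mathcal D\sim\mathcal P$, which is a distribution on $\mathbb N$, and a referral capacity $X\sim\mathcal D$. Individuals are independent. The *marginal* $p_{\mathcal D}(\ell)=\Pr(X\ge\ell\mid\mathcal D)$ is the probability that the $\ell$-th voucher is used. Let $\mu=\mathbb EX$.

**Assumption 3.1.** We have $\Pr(X=0)>0$, $\mu>1$ and $\mathbb E[X\log(1+X)]<\infty$. There is a constant $\bar\mu$ with $\mathbb E[X\mid\mathcal D]\le\bar\mu$ for every type.

This assumption holds throughout the paper.

**State, actions, and rewards.** The process starts with budget $b$ and $n\ge1$ seeds drawn from $\mathcal P$. In each round the planner sees the remaining budget $r$ and the types of the $z$ members of the frontier. It hands out $k_1,\dots,k_z$ vouchers, at most $r$ in total, and cannot recover them. The $\sum_i\min\{k_i,X_i\}$ recruits form the next frontier.

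Policies may be randomized and history-dependent. To *stop* is to give the frontier no vouchers, which is forced when $r=0$. Thus every *participant* (seed or recruit) receives an allocation, possibly zero, and there are at most $b+1$ rounds.

**Objective.** Let $V^\pi(b)$ be the expected total number of recruits under $\pi$, and let $V^*(b)=\sup_\pi V^\pi(b)$. This is the objective of Pan et al. at $\gamma=1$, and the main metric of Kong et al. For fixed $\gamma<1$ the value is $o(b)$, since it is at most $n\sum_{t\le t_0}\mu^t+\gamma^{t_0}b$ for every $t_0$.

**The full forest.** With unlimited vouchers, the participants form a Galton–Watson forest with generation sizes $Z_0=n,Z_1,\dots$. We run every policy on this forest, by letting $k$ vouchers recruit a person's first $\min\{k,X\}$ children.

Let $q\in(0,1)$ solve $q=\mathbb Eq^X$. The event $\mathsf{Surv}$ that the forest is infinite has probability $1-q^n$. By the theorem of Kesten and Stigum (1966), $Z_t/\mu^t$ converges almost surely to a limit $W$ with $\mathbb EW=n$ and $\{W>0\}=\mathsf{Surv}$ almost surely. We also write

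$$G_{\mathcal D}=\mathbb E[q^X\mid\mathcal D],\qquad \eta=\log(1/q),\qquad \zeta=\mathbb E\log(1/G_{\mathcal D})\ge\eta .$$

For an observed frontier, $Q=\prod_iG_{\mathcal D_i}$ is the conditional probability that all of its members have finite subtrees.

## 4 Threshold Allocation and the Benchmark

For $\lambda\in(0,1]$, let

$$m(\lambda)=\mathbb E\sum_{\ell\ge1}p_{\mathcal D}(\ell)\,\mathbb I[p_{\mathcal D}(\ell)\ge\lambda].$$

This function is non-increasing and left-continuous, and it tends to $\mu$ as $\lambda\downarrow0$.

**Threshold rules.** For $1+\delta\in(0,\mu)$, let $\lambda_\delta$ be the largest $\lambda$ with $m(\lambda)\ge1+\delta$. The rule $\mathsf T_\delta$ gives a person every voucher with marginal above $\lambda_\delta$. On an independent coin flip, it also gives those with marginal equal to $\lambda_\delta$. The bias of the coin makes the mean number of recruits exactly $1+\delta$.

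Let $\tau=\lambda_0$, and let $\kappa$ be the mean number of vouchers under $\mathsf T_0$. The *shortfall* of a policy and the optimal shortfall are

$$\Delta^\pi(b)=\frac{(1-q^n)\,b}{\kappa}-V^\pi(b),\qquad \Delta^*(b)=\inf_\pi\Delta^\pi(b).$$

**Waste.** Giving $k$ vouchers to a person of type $\mathcal D$ has *waste*

$$w_{\mathcal D}(k)=\sum_{\ell\le k}\Big(1-\frac{p_{\mathcal D}(\ell)}{\tau}\Big)_+ +\sum_{\ell>k}\Big(\frac{p_{\mathcal D}(\ell)}{\tau}-1\Big)_+ .$$

This charges for poor vouchers issued and good vouchers withheld. The *loss* $\Lambda\ge0$ of a run is the unspent budget plus the total waste of all participants.

**Proposition 4.1 (Loss decomposition).** *Uniformly over policies,*

$$\kappa\Delta^\pi(b)=\mathbb E\Lambda-q^nb-(1/\tau-\kappa)n\ \ge\ \mathbb E[\Lambda;\mathsf{Surv}]-O(1).$$

**Regular and gapped populations.** Let $\omega(\delta)$ be the mean waste of $\mathsf T_\delta$, so that $\omega(0)=0$. We call $\mathcal P$ *regular* if $\omega(\delta)=O(\delta^2)$ as $\delta\to0$. This is our nondegeneracy condition. We call $\mathcal P$ *gapped* if $m(\tau)=1$ and, for some $\tau'\in(0,\tau)$, almost surely no marginal lies in $(\tau',\tau)$.

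**Proposition 4.2 (Criteria for regularity).** *A population with finitely many types is regular if $m(\tau)>1$, and gapped otherwise. Any population with $\tau<1$ and $m'(\tau)<0$ is regular.*

With finitely many types, regularity therefore fails only when some cutoff yields exactly one recruit per person.

## 5 A Survival-Aware Policy

A person's $\ell$-th voucher can prevent extinction only if it is used and the chains of that person's first $\ell-1$ recruits all die. This has probability $q^{\ell-1}p_{\mathcal D}(\ell)$. We therefore count vouchers by their *tilted marginals* $q^\ell p_{\mathcal D}(\ell)$, and define

$$K_{\mathcal D}(y)=\#\{\ell\ge1:q^\ell p_{\mathcal D}(\ell)>e^{-y}\},\qquad \bar K(y)=\mathbb EK_{\mathcal D}(y).$$

Appendix B fixes a small constant $\delta_0$ and large constants $a$ and $A$. Put $M=\lceil AL\rceil$ and $B=a/\delta_0$. The policy $\pi^{\mathrm{surv}}$ passes through three phases in order.

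1. **Launch.** While $0<z<M$, give person $i$ exactly $K_{\mathcal D_i}(y)$ vouchers, where $y=(L+\log Q)_++2\log L$. Stop if this is unaffordable.
2. **Climb.** While $z\ge M$ and $z^2<r$, apply $\mathsf T_\delta$ to everyone, with $\delta=\delta_0$ if $z\le2M$ and $\delta=a/z$ otherwise. Stop if $z$ falls below $M$.
3. **Descent.** While $B\le z\le r/B$, apply $\mathsf T_\delta$ to everyone, with $\delta=a/z$ if $z^2\le r$ and $\delta=-az/r$ otherwise. Then stop.

Each launch round adds at most $1/b$ to the unavoidable extinction probability. The last two phases steer the frontier size toward $\sqrt r$, using drifts modeled on a Bessel bridge.

## 6 Large-Budget Analysis

### 6.1 Order of the shortfall

**Theorem 6.1 (Order of the shortfall).** *We have $-O(1)\le\Delta^*(b)\le O(\sqrt b)$. Moreover:*

*(a) If $\mathcal P$ is gapped, then $\Delta^*(b)=\Theta(\sqrt b)$.*

*(b) If $\mathcal P$ is regular, then $\pi^{\mathrm{surv}}$ has shortfall $O(\log^2b)$.*

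*(c) If $\mathcal P$ is regular and $X$ is bounded, then $\pi^{\mathrm{surv}}$ has shortfall $O(\log b)$. If also $m(\tau)<\mu$, then $\Delta^*(b)=\Theta(\log b)$.*

### 6.2 The exact second-order term

For unbounded capacities we use the following tail condition.

**Condition (T).** There is $\beta\in(0,1]$ such that $\bar K(xy)/\bar K(y)\to x^\beta$ as $y\to\infty$ for every $x>0$. In addition, $\sup_{\mathcal D}K_{\mathcal D}(y)=O(\bar K(y))$.

It holds with $\beta=1$ in two standard cases.

- Suppose $\theta_{\mathcal D}=\lim_\ell-\ell^{-1}\log p_{\mathcal D}(\ell)\in[0,\infty]$ exists for every type and is finite with positive probability. Since $K_{\mathcal D}(y)\le y/\eta$, dominated convergence gives $\bar K(y)\sim y\,\mathbb E[1/(\eta+\theta_{\mathcal D})]$. This covers geometric, negative binomial and power-law types.
- Suppose the types are Poisson with rates in a compact subset of $(0,\infty)$. Then $-\log(q^\ell p_{\mathcal D}(\ell))=\ell\log\ell+O(\ell)$, so $K_{\mathcal D}(y)\sim y/\log y$ uniformly.

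Define

$$\phi(v)=v(1-v)_+^\beta,\qquad \Phi(x)=\sum_{t\in\mathbb Z}\phi(x\mu^t),\qquad \Psi(u)=\frac{1}{\kappa\zeta}\,\mathbb E\,\Phi(\zeta We^{-u}).$$

**Theorem 6.2 (The price of survival).** *If $\mathcal P$ is regular and satisfies (T), then*

$$V^*(b)=\frac{(1-q^n)\,b}{\kappa}-\big(\Psi(\log\log b)+o(1)\big)\,\log b\cdot\bar K(\log b).$$

*The value of $\pi^{\mathrm{surv}}$ has the same expansion.*

**Proposition 6.3 (The periodic coefficient).** *The function $\Psi$ is continuous and positive, and has period $\log\mu$. Its mean over a period is*

$$\frac{1-q^n}{(1+\beta)\,\kappa\,\zeta\,\log\mu}.$$

*It is non-constant if $\mathbb E[W^{2\pi\mathrm i/\log\mu};W>0]\ne0$. For each population, this holds for all sufficiently large $n$.*

**Interpretation of the expansion.** Extinction forfeits almost the whole budget, so risks are worth insuring until they fall to about $1/b$. A typical frontier of size $z$ is doomed with probability about $e^{-\zeta z}$. Insuring it takes about $\bar K(\log b-\zeta z)$ vouchers per person, until $z$ reaches $(\log b)/\zeta$. Most of the cost falls on the last few generations before that size. These grow by a factor $\mu$ per round, so the total depends on $\log\log b$ modulo $\log\mu$. The rate is $\zeta$ rather than $\eta$ because the planner sees the types before allocating.

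## 7 The Cost of Greedy Within-Round Allocation

A policy is *greedy* if in each round it chooses a round budget and then repeatedly gives the next voucher to a person with the largest next marginal. It may choose round budgets and break ties in any way. This class contains both the policy and the benchmark of Pan et al. Let $V^{\mathrm g}(b)$ be its best value.

**Theorem 7.1 (Cost of greedy allocation).**

*(a) We have $V^*(b)-V^{\mathrm g}(b)=O(\sqrt b\log^2b)$.*

*(b) Let $n\ge2$, and let $\mathcal P$ be regular with exactly two types. Suppose that $p_1(\ell)=\ell^{-\alpha+o(1)}$ and $p_2(\ell)=e^{-(\theta+o(1))\ell}$ as $\ell\to\infty$, where $\alpha>1$ and $0<\theta<\infty$. Then*

$$V^*(b)-V^{\mathrm g}(b)=b^{\chi+o(1)},\qquad \chi=\frac{1}{1+\alpha(1+\eta/\theta)}.$$

**Interpretation of the gap.** A light-tailed seed needs $\Theta(\log b)$ vouchers as insurance, and the last of these have polynomially small marginals. Greedy reaches them only after giving polynomially many vouchers to a heavy-tailed seed. No choice of round budgets or continuation values repairs this. On the same populations, $\pi^{\mathrm{surv}}$ is within $o(\log^2b)$ of optimal by Theorem 6.2.

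**On the exponent.** Take $p_1(\ell)=\ell^{-\alpha}/2$ with $1<\alpha\le5/4$, and $p_2(\ell)=e^{-\theta\ell}$ with $\theta\ge1$. Give type 1 a weight in $[1/2,1)$. Then $\mu>1$ and $q\ge1/4$. Type 2 has mean below one, so each cutoff gives $m=1$ for at most one weight. Hence all but countably many weights give a regular population. Letting $\alpha\downarrow1$ and $\theta\to\infty$ sends $\chi$ to $1/2$.

## 8 A Worked Example

Take one seed and a single type with $p(\ell)=(3/4)^\ell$. Then $\mu=3$, $q=1/3$, $\tau=9/16$, $m(\tau)=21/16$ and $\kappa=13/9$. The tilted marginals are $4^{-\ell}$, so $\bar K(y)\sim y/\log4$. Theorem 6.2 gives

$$V^*(b)=\frac{6}{13}\,b-\Big(\frac{\Psi(\log\log b)}{\log4}+o(1)\Big)\log^2b .$$

The coefficient of $\log^2b$ has mean $3/(13\log^23\,\log4)\approx0.138$. For geometric offspring, $W$ is exponential conditionally on being positive (Athreya and Ney, 1972). The Gamma function has no zeros, so Proposition 6.3 shows that $\Delta^*(b)/\log^2b$ has no limit.

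## 9 Conclusion and discussion

For regular populations with standard unbounded tails, keeping the referral process alive has a polylogarithmic cost that can be computed exactly. Paying only this cost can require leaving the greedy class.

The results are asymptotic, and we have not optimized the constants in the policy or tested it at practical budgets. They do not cover a fixed discount factor below one. For bounded capacities and for gapped populations we determine only the order of the shortfall. The exact coefficients in those cases, and the second-order term when recruits' types depend on their referrers, are left open.

## A Small frontiers and the full forest

Throughout the appendices, $b$ is sufficiently large. We first record some elementary facts.

Put $g_{\mathcal D}(k)=\sum_{\ell\le k}p_{\mathcal D}(\ell)$ and $h_{\mathcal D}=\sum_\ell(p_{\mathcal D}(\ell)-\tau)_+$. Both lie in $[0,\bar\mu]$. With $c_1=\bar\mu/\tau$, and $T$ the number of participants,

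$$w_{\mathcal D}(k)=k-\frac{g_{\mathcal D}(k)-h_{\mathcal D}}{\tau},\qquad |w_{\mathcal D}(k)-k|\le c_1,\qquad \Lambda\ge b-c_1T. \tag{1}$$

Jensen's inequality gives $G_{\mathcal D}\ge q^{\bar\mu}$. Also,

$$0\le\mathbb E[q^{\min\{k,X\}}\mid\mathcal D]-G_{\mathcal D}\le q^kp_{\mathcal D}(k+1). \tag{2}$$

For $y\ge0$ we have $K_{\mathcal D}(y)\le y/\eta$. By monotone convergence, we can fix $y_0>0$ with $m_0:=\mathbb E\min\{X,K_{\mathcal D}(y_0)\}>1$.

Finally, a supercritical Galton–Watson tree conditioned to be finite is a subcritical Galton–Watson tree (Athreya and Ney, 1972, Section I.12). Its expected size $c_*$ is therefore finite.

**Lemma A.1 (Small frontiers).** *Ignore the budget, and suppose that everyone receives at least $K_{\mathcal D}(y_0)$ vouchers until the first round $\sigma$ with $z_\sigma\ge N$. The full forest is one such process. Then $H=\sum_{t<\sigma}z_t$ satisfies $\mathbb EH\le CN$ and $\mathbb EH^2\le CN^2$.*

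*Suppose also that $N=O(L)$. Let $f$ be a uniformly bounded function of the type, which may depend on $b$ and on the frontier size. With probability $1-o(1)$, every round $t<\sigma$ satisfies $|\sum_if(\mathcal D_i)-z_t\,\mathbb Ef|\le L^{2/3}$.*

*Proof.* Let $k_0=\lceil y_0/\eta\rceil$ and $\hat z_t=\min\{z_t,k_0N\}$. For $t<\sigma$ we have $\hat z_t=z_t$ and $\hat z_{t+1}\ge\sum_i\min\{X_i,K_{\mathcal D_i}(y_0)\}$. So $\hat z$ has conditional drift at least $(m_0-1)z_t$. Telescoping gives $(m_0-1)\mathbb EH\le k_0N$.

The same bound holds conditionally from the start of any round. Since $H^2\le2\sum_{t<\sigma}z_t\sum_{t\le t'<\sigma}z_{t'}$, we get $\mathbb EH^2\le CN^2$.

By Hoeffding's inequality, each round violates the last claim with conditional probability at most $2e^{-cL^{1/3}}$. The expected number of nonempty rounds before $\sigma$ is at most $\mathbb EH=O(L)$. ∎

Fix $\epsilon\in(0,1/2]$. Call a nonempty generation $t$ of the full forest *early* if $\zeta Z_{t'}\le(1-\epsilon)L$ for all $t'\le t$. Let $Q_t$ be the product of $G_{\mathcal D_i}$ over generation $t$. For early $t$, put

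$$y_t^\pm=L-\zeta Z_t\pm\epsilon L/2\ \in[\epsilon L/2,\,2L],\qquad S^\pm=\sum_{t\text{ early}}\ \sum_{i\text{ in generation }t}K_{\mathcal D_i}(y_t^\pm).$$

**Lemma A.2 (Early generations).** *With probability $1-o(1)$:*

*(i) the early generations contain at most $L^2$ individuals;*

*(ii) $|\log Q_t+\zeta Z_t|\le L^{2/3}$ for every early $t$;*

*(iii) $X_i\le K_{\mathcal D_i}(y_t^-)$ for every member $i$ of every early generation $t$;*

*(iv) if (T) holds, then for both signs, and with $C$ independent of $\epsilon$,*

$$\left|\frac{\zeta S^\pm}{L\bar K(L)}-\Phi(\zeta W/L)\right|\le C\epsilon^\beta .$$

*Proof.* Parts (i) and (ii) follow from Lemma A.1, using Markov's inequality and $f=\log G_{\mathcal D}$.

For (iii), let $\ell=K_{\mathcal D}(y)+1$, so that $q^\ell p_{\mathcal D}(\ell)\le e^{-y}$. Either $\ell\ge y/(2\eta)$ or $p_{\mathcal D}(\ell)\le e^{-y/2}$. Since $\mu<\infty$,

$$\Pr(X>K_{\mathcal D}(y))\le\Pr(X\ge y/(2\eta))+e^{-y/2}=o(1/y).$$

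Take $y=\epsilon L/2$. Whether a generation is early is decided before its types and capacities are drawn. The expected number of violations is thus $O(L)\cdot o(1/L)=o(1)$.

For (iv), put $u_t=\zeta Z_t/L$. Apply Lemma A.1 to $f=K_{\mathcal D}(y_t^\pm)/\bar K(L)$, which is bounded by (T). With probability $1-o(1)$,

$$\frac{\zeta S^\pm}{L\bar K(L)}=\sum_{t\text{ early}}\Big(u_t\frac{\bar K(y_t^\pm)}{\bar K(L)}+O(L^{-1/3})\Big). \tag{3}$$

We estimate the right side for a fixed forest as $L\to\infty$. If the forest is finite, it tends to $0=\Phi(0)$.

Otherwise, almost surely $Z_{t+1}/Z_t\ge(1+\mu)/2$ for all large $t$. So there are $O(\log L)$ early generations, and $\sum_{t:u_t\le1}u_t\le C+o(1)$ with $C$ depending only on $\mu$. Since $\bar K$ is monotone, the convergence $\bar K(xL)/\bar K(L)\to x^\beta$ is uniform on $[\epsilon/2,2]$.

We have $|(1-u_t\pm\epsilon/2)^\beta-(1-u_t)^\beta|\le\epsilon^\beta$ for early $t$. For large $L$, every other generation has $u_t>1-\epsilon$, and hence $\phi(u_t)\le\epsilon^\beta u_t\mathbb I[u_t\le1]$. So the right side of (3) is within $C\epsilon^\beta+o(1)$ of $\sum_{t\ge0}\phi(u_t)$.

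Finally, write $u_t=v_t(1+e_t)$ with $v_t=\zeta W\mu^t/L$. Here $e_t\to0$, and $e_t$ does not depend on $L$. When $|e_t|\le1/2$,

$$|\phi(u_t)-\phi(v_t)|\le3|e_t|^\beta v_t\,\mathbb I[v_t\le2],\qquad\text{and}\qquad \sum_{t:v_t\le2}v_t\le\frac{2\mu}{\mu-1}.$$

For each fixed $t_0$, the terms with $t\le t_0$ contribute $o(1)$ to both $\sum_{t\ge0}\phi(u_t)$ and $\sum_{t\in\mathbb Z}\phi(v_t)$. Hence $\sum_{t\ge0}\phi(u_t)-\Phi(\zeta W/L)\to0$ almost surely. ∎

## B Analysis of the policy

**Choice of constants.** Let $\delta_1=\min\{1/4,(\mu-1)/2\}$. Since $\ell p_{\mathcal D}(\ell)\le\bar\mu$, all rules $\mathsf T_\delta$ with $|\delta|\le\delta_1$ give each person at most a constant number $\bar k$ of vouchers. Under such a rule, the next frontier size $z'$ is a sum of $z$ independent variables in $[0,\bar k]$ with mean $1+\delta$.

Put $u=(z'-z)/(z+1)$. Then $\mathbb Eu=\delta z/(z+1)$ and $\mathbb Eu^2\le\delta^2+\bar k^2/z$. Hoeffding's inequality gives $\Pr(u<-1/2)\le e^{-cz}$.

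Let $f(u)$ be any of $(1+u)^{-1}$, $(1+u)^{-2}$ and $-\log(1+u)$. Taylor's theorem and the bound $1+u\ge1/(z+1)$ give

$$f(u)\le f(0)+f'(0)u+Cu^2+(z+1)^2\,\mathbb I[u<-1/2].$$

So $\mathbb Ef(u)-f(0)\le f'(0)\delta+C_0(\delta^2+1/z)$ for some constant $C_0$. Choose $\delta_0\le\min\{\delta_1,1/(4C_0)\}$ and $a\ge\max\{4C_0,\bar k^2+6\bar k\}$. Whenever $a/z\le|\delta|\le\delta_0$, we then have

$$\mathbb Ef(u)-f(0)\le\begin{cases}-\delta/2&\text{if }\delta>0,\\ 3|\delta|&\text{if }\delta<0.\end{cases} \tag{4}$$

Suppose that $M\le z\le2M$ and $\delta=\delta_0$, or that $z>2M$ and $0\le\delta\le\delta_0$. Hoeffding's inequality gives $\Pr(z'<M)\le e^{-cM}$. Choose $A$ so that in both cases

$$\Pr(z'<M)\le b^{-2}. \tag{5}$$

**Lemma B.1 (After the launch).** *Suppose the process reaches a frontier of size $z\ge M$, with any remaining budget $r\le b$.*

*(a) If $\mathcal P$ is regular, the climb and descent incur expected further loss $O(z+L)$.*

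*(b) For any $\mathcal P$, some continuation using only threshold rules and stopping incurs expected further loss $O(z+\sqrt b)$.*

*Proof.* By (1), stopping at $(r,z)$ costs at most $r+c_1z$. In part (a), a round under $\mathsf T_\delta$ has expected waste at most $Cz\delta^2$.

**The climb.** Each round is affordable because $\bar kz\le z^2<r$. By (5), the climb falls below $M$ with probability $O(1/b)$, which costs $O(1)$ in expectation. Consider

$$\psi(z)=\frac{M^2}{z+1}+\log\frac{b+1}{z+1}\ge0 .$$

By (4), its drift is at most $-\frac\delta2\big(\frac{M^2}{z+1}+1\big)$. For both choices of $\delta$, this is at most $-cz\delta^2$. Since $\psi=O(L)$ initially, the climb has expected waste $O(L)$.

**The descent.** Here $a/z\le|\delta|\le\delta_0$, and the next budget satisfies $r'\ge r-\bar kz\ge r/2$. Put

$$F_1=\frac r{(z+1)^2},\qquad F_2=\frac{z^2}r,\qquad F_3=\log r,$$

and write $\mathrm dF$ for the expected change of $F$ in one round. The expected spending is at least $\mathbb Ez'\ge z/2$, so $\mathrm dF_3\le-z/(2r)$. From $\mathbb Ez'^2\le(1+\delta)^2z^2+\bar k^2z$ and $1/r'\le(1+2\bar kz/r)/r$, we get

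$$\mathrm dF_2\le F_2\big(2\delta+\delta^2+\bar k^2/z+6\bar kz/r\big).$$

We combine this with (4) in two cases.

- If $z^2\le r$, then $\delta=a/z$, $F_1\ge1/4$ and $z/r\le1/z$. Hence $\mathrm dF_1\le-a/(8z)=-z\delta^2/(8a)$ and $\mathrm dF_2\le4az/r$.
- If $z^2>r$, then $\delta=-az/r$, $F_1\le1$ and $1/z\le z/r$. Hence $\mathrm dF_1\le3az/r$ and $\mathrm dF_2\le-\frac34|\delta|F_2=-3z\delta^2/(4a)$.

In both cases, $F=F_1+F_2+8aF_3\ge0$ satisfies $\mathrm dF\le-z\delta^2/(8a)$.

If the descent ends with $z<B$, stopping costs at most $(B+1)^2F_1+c_1B$. If it ends with $z>r/B$, stopping costs at most $(B+c_1)z$, which is at most $(B+c_1)BF_2$ when $r\ge1$. So the expected loss of the descent is $O(1+F)$, with $F$ evaluated at its start.

At the start, $F_1\le1$ and $F_3\le L$. If a climb round came just before, then $F_2\le2\bar k^2$. Otherwise the descent starts from the state in the lemma. In that case either it stops at once, at cost $O(z)$, or $F_2\le z$. This proves (a).

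**General populations.** While $M\le z\le r/\bar k$, use $\mathsf T_{\delta_0}$ if $z\le2M$ and $\mathsf T_0$ otherwise. Then stop. Let $H'$ be the number of people served by $\mathsf T_{\delta_0}$, and let $z_{\rm end}$ be the frontier size on stopping. By (5) and $\omega(0)=0$, the expected loss is $O(1+\mathbb EH'+\mathbb Ez_{\rm end})$.

At most $b$ people are served. Summing the drifts of the frontier size and of its square, starting from size $z$, gives

$$\mathbb Ez_{\rm end}=z+\delta_0\mathbb EH',\qquad \mathbb Ez_{\rm end}^2\le z^2+\bar k^2b+6M\delta_0\mathbb EH'.$$

Thus $(\mathbb Ez_{\rm end})^2\le z^2+\bar k^2b+6M\,\mathbb Ez_{\rm end}$. Both $\mathbb Ez_{\rm end}$ and $\mathbb EH'$ are therefore $O(z+\sqrt b)$. ∎

**Lemma B.2 (Cost of a launch rule).** *Consider a rule for rounds with $0<z<M$ that gives everyone at least $K_{\mathcal D}(y_0)$ vouchers and satisfies $\mathbb E[q^{z'}\mid\text{types}]\le Q+\xi$. Let $S_0$ be the number of vouchers it uses when run without a budget until $z=0$ or $z\ge M$. Let $\pi$ follow this rule, stop if it is unaffordable, and continue as in Lemma B.1 once $z\ge M$. Then*

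$$\kappa\Delta^\pi(b)\le\mathbb ES_0+O(\xi bL+\Gamma),$$

*where $\Gamma=L$ in case (a) of Lemma B.1 and $\Gamma=\sqrt b$ in case (b).*

*Proof.* Let $H$ count the people served in the run without a budget. Lemma A.1 gives $\mathbb EH=O(L)$. Since $\mathbb E[Q\mid z]=q^z$, each round increases $q^z$ by at most $\xi$ in expectation. So this run ends at $z=0$ with probability at most $q^n+\xi\mathbb EH$. In that case at most $b$ vouchers remain.

The real run agrees with it until the first unaffordable round, if there is one. In such a round, the unspent budget is less than the prescribed allocation. By (1), the launch waste and any budget left in this way total at most $S_0+c_1H$.

The frontier that ends the launch has expected size at most $\mu\mathbb EH=O(L)$. Lemma B.1 and Proposition 4.1 complete the proof. ∎

**Lemma B.3 (The tilted launch).** *The launch rule of $\pi^{\mathrm{surv}}$ satisfies the hypotheses of Lemma B.2 with $\xi=1/b$.*

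*Proof.* We have $y\ge2\log L\ge y_0$. Let $d_i$ be the difference in (2) for person $i$, so that $d_i\le e^{-y}/q$. Then

$$x:=\sum_i\frac{d_i}{G_{\mathcal D_i}}\le CMe^{-y}\le\frac12\min\Big\{1,\frac1{bQ}\Big\}.$$

Hence $\mathbb E[q^{z'}\mid\text{types}]=\prod_i(G_{\mathcal D_i}+d_i)\le Qe^x\le Q(1+2x)\le Q+1/b$. ∎

## C Lower bounds for arbitrary policies

**Lemma C.1 (Cost of withholding a voucher).** *Let $\mathcal H$ be the history up to and including the allocation in some round. Suppose there have been at most $L^2$ participants, counting the current frontier, and that its member $j$ receives $k\le L^2$ vouchers. Then*

$$\mathbb E[\Lambda\,\mathbb I_{\mathsf{Surv}}\mid\mathcal H]\ge\frac{1-q}{2}\,b\,Q\,q^kp_{\mathcal D_j}(k+1).$$

*Proof.* Let $\mathcal A$ be the event that, in the full forest:

- every other member of the frontier has a finite subtree;
- $X_j\ge k+1$, and the first $k$ children of $j$ have finite subtrees;
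- child $k+1$ of $j$ has an infinite subtree.

Then $\mathcal A\subseteq\mathsf{Surv}$ and $\Pr(\mathcal A\mid\mathcal H)\ge Q\,p_{\mathcal D_j}(k+1)\,q^k(1-q)$.

On $\mathcal A$, all future participants lie in the finite subtrees just listed. Given $\mathcal H$ and $\mathcal A$, each of the $k$ children has a subtree of expected size $c_*$. The subtree of another member $i$ has expected size

$$1+c_*\,\mathbb E[Xq^X\mid\mathcal D_i]/G_{\mathcal D_i}\le1+c_*\bar\mu q^{-\bar\mu}.$$

So $\mathbb E[T\mid\mathcal H,\mathcal A]\le CL^2$, and (1) gives $\mathbb E[\Lambda\mid\mathcal H,\mathcal A]\ge b/2$. The claim follows because $\Lambda\ge0$. ∎

**Lemma C.2 (Good policies fund the early generations).** *Fix $\epsilon\in(0,1/2]$ and suppose that $\Delta^\pi(b)\le L^3$. With probability $1-o(1)$, uniformly in $\pi$, every member $i$ of every early generation $t$ participates and receives at least $K_{\mathcal D_i}(y_t^-)$ vouchers.*

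*Proof.* Call a frontier member $j$ *underfunded* if $k_j<K_{\mathcal D_j}(L+\log Q-4\log L)$. This implies $k_j<L/\eta$ and $q^{k_j}p_{\mathcal D_j}(k_j+1)>L^4/(bQ)$.

Let $\mathcal U$ be the event that someone is underfunded while there have been at most $L^2$ participants. Applying Lemma C.1 at the first such round gives

$$\mathbb E[\Lambda;\mathsf{Surv}]\ge\frac{1-q}2L^4\Pr(\mathcal U).$$

By Proposition 4.1, $\Pr(\mathcal U)=O(1/L)$.

Suppose that $\mathcal U$ fails and that parts (i)–(iii) of Lemma A.2 hold. If the frontier equals an early generation $t$, then by (i) nobody in it is underfunded. By (ii) and (iii), each member receives $k_i\ge K_{\mathcal D_i}(y_t^-)\ge X_i$ vouchers. So the next frontier equals generation $t+1$, and the claim follows by induction. ∎

## D Deferred Proofs

**Proof of Proposition 4.1.** Averaging the first identity in (1) under $\mathsf T_0$, which has no waste, gives $\mathbb Eh_{\mathcal D}=1-\tau\kappa$.

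Now sum that identity over all participants. A person's type is independent of whether that person participates, so $\mathbb E\sum_ih_{\mathcal D_i}=(1-\tau\kappa)(n+V^\pi)$. Allocations precede capacities, so $\mathbb E\sum_ig_{\mathcal D_i}(k_i)=V^\pi$. Therefore

$$\mathbb E\Lambda=b-\kappa V^\pi+(1/\tau-\kappa)n,$$

which is the stated equality.

Given that the full forest is finite, its expected size is $nc_*$. So (1) gives $\mathbb E[\Lambda;\mathsf{Surv}^c]\ge q^n(b-c_1nc_*)$, which proves the inequality. ∎

**Proof of Proposition 4.2.** With finitely many types, the marginals can accumulate only at zero. So $m(\tau)=1$ implies that $\mathcal P$ is gapped. Also, by the maximality of $\tau$, the vouchers with marginal strictly above $\tau$ yield fewer than one recruit on average. If $m(\tau)>1$, then $\lambda_\delta=\tau$ and $\omega(\delta)=0$ for all small $|\delta|$.

If $\tau<1$ and $m'(\tau)<0$, then $m(\tau)=1$ and $|\lambda_\delta-\tau|=O(|\delta|)$. The rules $\mathsf T_\delta$ and $\mathsf T_0$ differ on $O(|\delta|)$ vouchers per person on average. Each of these contributes waste $O(|\delta|)$. ∎

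**Proof of Theorem 6.1.** The bound $\Delta^*\ge-O(1)$ follows from Proposition 4.1.

**Upper bounds.** The tilted launch serves $O(L)$ people in expectation. It gives each of them $O(L)$ vouchers, or $O(1)$ if $X$ is bounded. Lemmas B.2 and B.3 now give all the upper bounds.

**Lower bound in (c).** Let $X\le\bar x$. Since $m(\tau)<\mu$, some marginal lies in $(0,\tau)$ with positive probability. So for a large constant $y_1$, the bounded function

$$f(\mathcal D)=\sum_{\ell\le K_{\mathcal D}(y_1)}\big(1-p_{\mathcal D}(\ell)/\tau\big)_+$$

has positive mean. We may assume $\Delta^\pi\le L^3$, and we take $\epsilon=1/2$.

On $\mathsf{Surv}$, the last early generation has at least $L/(2\zeta\bar x)$ members. Outside an event of probability $o(1)$, Lemma C.2 shows that each has waste at least $f(\mathcal D_i)$, and Lemma A.1 shows that these sum to at least $cL$. Proposition 4.1 gives $\Delta^\pi=\Omega(L)$.

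**Lower bound in (a).** List the participants in order of arrival, and let $k_j^*=\#\{\ell:p_{\mathcal D_j}(\ell)\ge\tau\}$. Put $Y_j=\min\{X_j,k_j^*\}$, and extend this sequence with independent copies after the process ends. The $Y_j$ are i.i.d. and bounded, with mean $m(\tau)=1$. Their variance is positive because $\Pr(X=0)>0$.

Let $J=\sum_j(k_j-k_j^*)_+$. The gap gives $\Lambda\ge(1-\tau'/\tau)J$.

If $T>i$, each of the first $i+1$ participants is a seed or was recruited by one of the first $i$. Hence $i+1\le n+\sum_{j\le i}Y_j+J$. For any $N$, it follows that on $\{T>N\}$,

$$J\ge\max_{i\le N}\sum_{j\le i}(1-Y_j)-n.$$

Set $c_2=(1-q^n)/(4\kappa)$ and $N=\lfloor c_2b\rfloor$. We may assume $\Delta^\pi\le b^{2/3}$, so that $\mathbb ET\ge3c_2b$. Since $T\le2b$, we have $\Pr(T>N)\ge c_2$.

By Donsker's theorem, for a small constant $c$ the maximum above exceeds $c\sqrt b$ with probability at least $1-c_2/2$. Also $\Pr(T>N,\ \mathsf{Surv}^c)\le nc_*/N=o(1)$. Thus $\mathbb E[\Lambda;\mathsf{Surv}]=\Omega(\sqrt b)$, and Proposition 4.1 applies. ∎

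**Proof of Theorem 6.2.** Fix $\epsilon\in(0,1/2]$. We use that $\Phi$ is bounded, that $\Phi(0)=0$, and that $L=o(L\bar K(L))$ and $L\bar K(L)=O(L^2)$.

**Lower bound.** It suffices to treat policies with $\Delta^\pi\le L^3$. Let $H$ count the members of early generations, so that $\mathbb EH=O(L)$. By Lemma C.2 and (1), $\Lambda\ge S^--c_1H$ with probability $1-o(1)$. Lemma A.2(iv) and Proposition 4.1 give

$$\kappa\Delta^\pi(b)\ge L\bar K(L)\big(\zeta^{-1}\mathbb E\Phi(\zeta W/L)-C\epsilon^\beta-o(1)\big).$$

**Upper bound.** By Lemmas B.2 and B.3, $\kappa\Delta^{\pi^{\mathrm{surv}}}\le\mathbb ES_0+O(L)$. Run the launch without a budget, and now let $H$ count the people it serves. Let $\mathcal G$ be the event that:

- all conclusions of Lemma A.2 hold;
- every launch round satisfies $|\log Q+\zeta z|\le L^{2/3}$;
- every launch round with $\zeta z>(1-\epsilon)L$ is followed by a frontier at least as large.

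The second condition holds with probability $1-o(1)$ by Lemma A.1. The third fails in a given round with probability at most $e^{-cL}$, by Hoeffding's inequality and $m_0>1$. There are $O(L)$ rounds in expectation, so $\Pr(\mathcal G)=1-o(1)$.

Work on $\mathcal G$. If the frontier in a launch round equals an early generation $t$, the policy uses $y\in[y_t^-,y_t^+]$. By Lemma A.2(iii), it recruits the whole next generation. By induction, the launch follows the full forest through the early generations and spends at most $S^+$ on them.

Every later launch round has $\zeta z>(1-\epsilon)L$, and hence $y\le2\epsilon L$. By (T),

$$S_0\le S^++CH\bar K(2\epsilon L)\quad\text{on }\mathcal G .$$

In all cases $S_0\le CH\bar K(2L)$. Since $\mathbb EH^2=O(L^2)$, the Cauchy–Schwarz inequality gives $\mathbb E[S_0;\mathcal G^c]=o(L\bar K(L))$. Using Lemma A.2(iv) and $\bar K(2\epsilon L)\sim(2\epsilon)^\beta\bar K(L)$, we conclude that

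$$\kappa\Delta^{\pi^{\mathrm{surv}}}(b)\le L\bar K(L)\big(\zeta^{-1}\mathbb E\Phi(\zeta W/L)+C\epsilon^\beta+o(1)\big).$$

In both bounds $C$ is independent of $\epsilon$, and $\zeta^{-1}\mathbb E\Phi(\zeta W/L)=\kappa\Psi(\log L)$. Let $b\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Proposition 6.3.** On $(0,\infty)$, the function $\Phi$ is continuous, positive and at most $\mu/(\mu-1)$, and it satisfies $\Phi(\mu x)=\Phi(x)$. So $\Psi$ is continuous, positive and periodic.

For $\nu\in(2\pi/\log\mu)\mathbb Z$, unfold the sum defining $\Phi$ and substitute $v=\zeta We^{-u}$. This gives

$$\int_0^{\log\mu}\Psi(u)e^{-\mathrm i\nu u}\,du=\frac1{\kappa\zeta}\,\mathbb E[(\zeta W)^{-\mathrm i\nu};W>0]\int_0^1v^{\mathrm i\nu}(1-v)^\beta\,dv .$$

Taking $\nu=0$ gives the mean. The last integral is a Beta function, hence a ratio of Gamma values, and it never vanishes. Taking $\nu=-2\pi/\log\mu$ gives the criterion for non-constancy.

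Finally, $W$ is a sum of $n$ i.i.d. variables of mean one. So $W/n\to1$ in probability, and $|\mathbb E[W^{-\mathrm i\nu};W>0]|\to1$ as $n\to\infty$. ∎

**Proof of Theorem 7.1.**

**Upper bounds.** Consider the launch rule that issues every voucher with marginal above $\lambda$, where $\lambda\le e^{-y_0}$. It gives everyone at least $K_{\mathcal D}(y_0)$ vouchers. This rule, the threshold rules and stopping are all greedy allocations for suitable round budgets and tie-breaking.

Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. By (2), Lemma B.2 therefore applies with $\xi=M\lambda q^{k}$, where $k$ is the smallest allocation to any type.

For (a), take $\lambda=b^{-1/2}$. Everyone receives at most $\bar\mu\sqrt b$ vouchers, so the shortfall is $O(\sqrt b\,L^2)$. Since $\Delta^*\ge-O(1)$, part (a) follows.

For (b), take $\lambda=b^{-\alpha\chi}$ and put $k^*=\alpha\chi L/\theta$. The definition of $\chi$ gives

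$$(\eta+\theta)k^*=(1-\chi)L .$$

Type 1 receives $b^{\chi+o(1)}$ vouchers and type 2 receives $(1+o(1))k^*$. So $\xi=b^{\chi-1+o(1)}$, and the shortfall is at most $b^{\chi+o(1)}$.

**Lower bound in (b).** With a positive probability independent of $b$, the first two seeds have types 1 and 2. Condition on such a first frontier and on its greedy allocation. Call this history $\mathcal H$, and let the two seeds receive $k_1$ and $k_2$ vouchers.

If $k_2\le k^*$, apply Lemma C.1 to the second seed. Since $Q\ge q^{n\bar\mu}$ and $q^kp_2(k+1)$ is non-increasing in $k$,

$$\mathbb E[\Lambda\,\mathbb I_{\mathsf{Surv}}\mid\mathcal H]\ge c\,b\,e^{-(\eta+\theta+o(1))k^*}=b^{\chi-o(1)}.$$

If $k_2>k^*$, greediness forces $p_1(k_1+1)\le p_2(k_2)\le b^{-\alpha\chi+o(1)}$. Hence $k_1\ge b^{\chi-o(1)}$. By (1) we have $\Lambda\ge k_1-c_1$, and $\Pr(\mathsf{Surv}\mid\mathcal H)=1-Q$ is bounded away from zero. So the same bound holds.

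By Proposition 4.1, every greedy policy has shortfall at least $b^{\chi-o(1)}$. Since $|\Delta^*(b)|=O(L^2)$ by Theorem 6.1, we obtain $V^*(b)-V^{\mathrm g}(b)=b^{\chi+o(1)}$. ∎
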